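# SPACE-TIME VARIATION REGRET FOR DECENTRALIZED ONLINE CONVEX OPTIMIZATION: THE EXACT ASYMPTOTIC PRICE OF A NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider decentralized online convex optimization with smooth Lipschitz losses, a bounded decision set, and a fixed connected network of $N$ agents. Known problem-dependent bounds treat small loss and gradient variation, and pay a different network factor for each. We treat every time-invariant, finite-memory quadratic measure $V_T(h)$ of the gradients across rounds and agents, subject to one nondegeneracy condition. We define a price $\mathcal P_i(h)$ by a least-squares problem over disturbances that agent $i$ cannot see in time. On a Euclidean ball of radius $R$ in dimension at least two, the minimax regret of agent $i$ under a budget $V_T(h)\le v$ is $(1+o(1))R\sqrt{\mathcal P_i(h)v}$ as $v\to\infty$, for long enough horizons. A single algorithm, told neither $h$ nor $v$, matches this leading term for the worst agent within a factor of 12, for all such measures at once. It uses one gradient query per agent per round and messages of up to $N$ gradients. Its additive term is independent of the horizon, but grows with the dimension and is not explicit in the network or the measure. The same price governs logarithmic regret for strongly convex losses, up to a universal factor. We apply the results to trends, seasonality, data that move between agents, and stochastic losses with fast drift.

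## 1 INTRODUCTION

In decentralized online convex optimization (D-OCO), the nodes of a graph repeatedly choose decisions and receive private convex losses (Yan et al., 2012; Hosseini et al., 2013). Each node is judged on the sum of all the losses, although information crosses only one edge per round.

For a network with spectral gap $\rho$, Wan et al. (2024; 2025) identified the worst-case regret as $\widetilde\Theta(N\rho^{-1/4}\sqrt T)$. The paper from which we start (Anonymous, 2027) replaced $T$ by the comparator's loss or by the gradient variation. It found that the first replacement keeps the factor $\rho^{-1/4}$, whereas the second requires $\rho^{-3/4}$ on cycles. The cost of a network therefore depends on the sense in which the losses are benign.

Losses on a network can be benign in many other senses. They may follow a trend, repeat with a season, cancel across agents, or travel from one agent to another. In each case, both the comparator's loss and the gradient variation can be linear in $T$. This raises the following question.

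> *Given a network and a notion of benign losses, what is the optimal regret, and can one algorithm attain it without being told the notion?*

| Measure | Price $\mathcal P_i(h)$ | Factor on the cycle |
|---|---|---|
| Gradient energy | $\sum_j\tau_{ij}$ | $\rho^{-1/4}$ |
| $k$-th differences in time | $\Theta_k(\sum_j\tau_{ij}^{2k+1})$ | $\rho^{-(2k+1)/4}$ |
| Differences at period $P$ | $\Theta(\sum_j\tau_{ij}\lceil\tau_{ij}/P\rceil^2)$ | $\rho^{-1/4}+\rho^{-3/4}/P$ |
| Differences along a permutation of the agents | Proposition 6(c) | $\rho^{-3/8}$ for the best permutation, when $N$ is a Fibonacci number |

Table 1: Examples. Here $\tau_{ij}=\max\{1,\operatorname{dist}(i,j)\}$. On the cycle, the leading term of the minimax regret is $\Theta(NR\sqrt{v/N})$ times the last column. The exponents $1/4$ and $3/4$ are those of Anonymous (2027).

**Contributions.** We answer the question for smooth Lipschitz convex losses and all nondegenerate, time-invariant, finite-memory quadratic measures.

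- In Section 3, we give an algorithm whose leading regret term is $R\sqrt{(1+\varepsilon)\mathcal P_i(h)v}$ when tuned to a budget $v$. Without tuning, it achieves $12R\sqrt{\max_i\mathcal P_i(h)V_T(h)}$ for all such $h$ simultaneously. Both results hold on every compact convex set. We also treat strongly convex losses.
- In Section 4, we prove that the tuned constant is asymptotically exact on balls of dimension at least two, for every connected network and every agent. This remains true under several budgets at once, and against algorithms with unlimited messages.
- In Section 5, we compute the prices in Table 1. In particular, motion of the data can halve the gradient-variation exponent. We also show that when noise is independent across agents, deterministic band-limited drift adds nothing to the leading stochastic regret term.

Our bounds describe a fixed network as the budget grows. The additive terms come from a compactness argument, and we do not bound their dependence on the network or on $h$. We also use messages of up to $N$ gradients and make no claim about running time. For its two measures, the algorithm of Anonymous (2027) is better in these respects.

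### 1.1 Related Works

**Decentralized and delayed online learning.** The closest work is Anonymous (2027). We adapt its regret decomposition. Our hidden pulses generalize its triangular loss profiles, which build on the delay argument of Wan et al. (2024). Other recent work treats unknown feedback delays (Qiu et al., 2026a) and exp-concave losses (Qiu et al., 2026b). Flaspohler et al. (2021) and Hsieh et al. (2022) study optimism under delay, and the latter already enlarge the optimistic step.

**Optimism and hints.** Optimistic methods bound regret by prediction errors (Chiang et al., 2012; Rakhlin & Sridharan, 2013). Merely correlated hints also help on curved sets (Dekel et al., 2017; Bhaskara et al., 2020). Without constraints, Cutkosky (2019) scales the hint up and thereby subtracts its squared norm from the optimistic bound. Our amplified forecasts use this idea in a local norm, which makes it available on any compact convex set. Our potential uses stochastic smoothing (Abernethy et al., 2014) and the multiplicative stability of exponential noise (Kalai & Vempala, 2005). Cancelling gradient errors against Bregman divergences follows Yan et al. (2024).

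## 2 PRELIMINARIES

The agents form a known connected graph $\mathcal G$ on $[N]$. In round $t$, agent $i$ plays $x_{t,i}\in\mathcal X$, observes $f_{t,i}$, and exchanges messages with its neighbors. Hence $x_{t,i}$ can depend on $f_{s,j}$ only if $s\le t-\tau_{ij}$, where
$$\tau_{ij}=\max\{1,\operatorname{dist}(i,j)\},\qquad \tau=\max_{i,j}\tau_{ij}\le N .$$
Let $\mathrm{Reg}_T(i,u)=\sum_{t,j}(f_{t,j}(x_{t,i})-f_{t,j}(u))$. When $u$ is omitted, it is a best fixed decision $u^\star$.

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.

**Assumption 2.** Each $f_{t,j}$ is convex and $L$-smooth on all of $\mathbb R^d$, and $\|\nabla f_{t,j}\|\le G$ on $\mathcal X$.

**Space-time measures.** A *field* is a finitely supported array $\mathbf a=(a_{t,j})_{t\in\mathbb Z,j\in[N]}$ of scalars or vectors. We write $\bar a_t=\sum_ja_{t,j}$ for its network sum and $\|\mathbf a\|$ for its $\ell_2$ norm. A *filter* is a real matrix Laurent polynomial $h=\sum_lh_lz^l$. It acts by $(h\mathbf a)_t=\sum_lh_l\mathbf a_{t-l}$, so $z$ is a delay of one round.

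Let $g^u_{t,j}=\nabla f_{t,j}(u)$ for $t\in[T]$. A filter $h=\sum_{l=0}^mh_lz^l$ with $N$ columns defines the measure
$$V_T(h,u)=\sum_{t=1}^Tv_t,\qquad v_t=\|(h\mathbf g^u)_t\|^2\ \text{ for }t>m,\qquad v_t=0\ \text{ for }t\le m .$$
For example, $h=I$ gives the gradient energy and $h=(1-z)I$ gives the gradient variation at $u$. Off-diagonal entries compare different agents, and stacking two filters adds their measures.

We call $h$ **admissible** if $h\mathbf p=0$ implies $\bar p=0$ for every scalar field $\mathbf p$. In words, no temporary change of the global loss is free. Every $h$ of full column rank over the rational functions is admissible. So is $q(z)\mathbf 1^\top$ for every nonzero polynomial $q$.

**The price.** A *hidden pulse* for agent $i$ is a scalar field $\mathbf p$ such that
$$\text{(P1)}\quad p_{t,j}=0\ \text{ for }t\le-\tau_{ij},\qquad\qquad\text{(P2)}\quad \bar p_t=0\ \text{ for }t\ge1 .$$
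By (P1), the pulse cannot influence the agent's decisions up to round $0$. By (P2), it no longer affects the global loss afterwards, although local losses may still carry it. Its *mass* is $M(\mathbf p)=\sum_{-\tau<t\le0}\bar p_t$. Define
$$\mathcal P_i(h)=\sup\Big\{\frac{M(\mathbf p)^2}{\|h\mathbf p\|^2}:\ \mathbf p\text{ is a hidden pulse for }i,\ \bar p\ne0\Big\},\qquad \mathcal P(h)=\max_i\mathcal P_i(h).$$
For admissible $h$, the price is positive and finite (Lemma 3).

## 3 DECENTRALIZED FTRL WITH AMPLIFIED FORECASTS

To attain the price, an agent must profit from every gradient pattern that is not built from hidden pulses. It must do so without knowing $h$ and without leaving $\mathcal X$. We modify follow-the-regularized-leader (FTRL) in two ways.

- **Amplified forecasts.** Each agent regresses the global gradient on the local gradients it has received. It multiplies the forecast by a large number $n$, so that weak predictability already yields a large profit.
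- **A slowly varying metric.** The potential is smoothed until its Hessian barely changes over $n$ rounds. The regression is performed in this Hessian's norm.

Given a center $x_0\in\mathcal X$, a stepsize $\eta>0$ and an integer $n\ge N$, let
$$\Phi_0(\theta)=\max_{x\in\mathcal X}\Big\{\langle\theta,x\rangle-\frac{\|x-x_0\|^2}{2\eta}\Big\},\qquad \Phi(\theta)=\mathbb E\,\Phi_0(\theta+Y),$$
where $Y$ has density proportional to $e^{-\|y\|/\lambda}$ and $\lambda=4n^4G$. Set $g_{t,j}=\nabla f_{t,j}(x_{t,j})$ for $t\in[T]$ and $g_{t,j}=0$ otherwise. For $w\in\mathbb R^{Nn}$, define
$$\theta_t=-\sum_{s\le t}\bar g_s,\qquad H_t=\nabla^2\Phi(\theta_t),\qquad \hat g_{t,i}(w)=\sum_{j=1}^N\sum_{l=0}^{n-1}w_{j,l}\,g_{t-\tau_{ij}-l,\,j},$$
and let $\ell_{t,i}(w)=\|\hat g_{t,i}(w)-\bar g_t\|_{H_t}^2$.

**Algorithm 1: FTRL with amplified forecasts, for agent $i$**

1. **Input:** $x_0,\eta,n$. Set $\zeta=(4n^4\eta G^2)^{-1}$ and $w_{t,i}=0$ for $t\le\tau$.
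2. **For** $t=1,\dots,T$:
   - If $t>\tau$, let $w_{t,i}$ be the projection of $w_{t-\tau,i}-\zeta\nabla\ell_{t-\tau,i}(w_{t-\tau,i})$ onto the unit ball.
   - Play $x_{t,i}=\nabla\Phi\big(\theta_{t-\tau}-n\,\hat g_{t,i}(w_{t,i})\big)$ and query $g_{t,i}$.
   - Forward each new gradient along a shortest-path tree rooted at its source.

All required quantities arrive in time, and a message holds at most $N$ gradients. The algorithm is deterministic and does not involve $h$.

### 3.1 Regret Guarantees

**Theorem 1.** *Let $h$ be admissible and $\varepsilon\in(0,1]$. There is $n_0=n_0(\mathcal G,h,\varepsilon)$ such that, under Assumptions 1 and 2, Algorithm 1 with $x_0=0$, $n\ge n_0$ and $\eta\le(48n^4L)^{-1}$ satisfies, for all $T$, $i$ and $u\in\mathcal X$,*
$$\mathrm{Reg}_T(i,u)\le\frac{\|u\|^2}{2\eta}+\frac\eta2\Big[(1+\varepsilon)\,\mathcal P_i(h)\,V_T(h,u)+(8dn^4G)^2\Big].$$

If $V_T(h)\le v$ is known, optimizing $\eta$ gives
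$$\mathrm{Reg}_T(i)\le R\sqrt{(1+\varepsilon)\mathcal P_i(h)v}+n^4R(8dG+24LR).\tag{1}$$
All agents share the stepsize. It can be tuned for any one agent, or for all of them with $\mathcal P(h)$ in place of $\mathcal P_i(h)$. Restarts remove the tuning.

**Theorem 2.** *Under Assumptions 1 and 2, a restarted version of Algorithm 1 that knows only $\mathcal G,\mathcal X,R,G,L$ satisfies, for all $T$, $i$, $u\in\mathcal X$ and all admissible $h$,*
$$\mathrm{Reg}_T(i,u)\le12R\sqrt{\mathcal P(h)\,V_T(h,u)}+C(\mathcal G,h)\,R(dG+LR).$$

For strongly convex losses, every agent pays its own price in the same run.

**Theorem 3.** *Suppose in addition that each $f_{t,j}$ is $\alpha$-strongly convex, with $\alpha>0$ known. A restarted version of Algorithm 1 satisfies, for all $T$, $i$, $u\in\mathcal X$ and all admissible $h$,*
$$\mathrm{Reg}_T(i,u)\le\frac{32\,\mathcal P_i(h)}{N\alpha}\sum_{t=1}^T\frac{v_t}{t}+C(\mathcal G,h,d,R,G,L,\alpha).$$

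### 3.2 Proof Sketch

Measure all sequences in the metrics $H_t$. The potential argument bounds regret by the autocorrelations of $\bar g$ at lags below $\tau$, minus $n$ times the energy that regression can explain (Lemma 7). For large $n$, the only dangerous case is therefore the one in which $\bar g_t$ is nearly uncorrelated with everything the agent knows.

Since the metric varies slowly, the empirical correlations converge along a subsequence to those of a stationary sequence (Lemma 5). Consider the response of this sequence to one innovation in the agent's information. The response vanishes on everything the agent already knew, which is (P1). Its network sum vanishes afterwards, because the global gradient is unpredictable, which is (P2). The definition of the price then bounds the autocorrelations (Lemma 4).

One obstacle remains. Some patterns, such as constant differences between agents, can be invisible to both $h$ and the global loss while having energy of order $T$. Error terms proportional to that energy would reintroduce the horizon. Lemma 3 factors these patterns out exactly.

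## 4 LOWER BOUNDS

In this section, algorithms may randomize, observe their local loss functions in full, and send arbitrary messages. Given $h^1,\dots,h^k$ and a probability vector $\beta$, let $h^\beta$ be the stack of the filters $\sqrt{\beta_a}\,h^a$.

**Theorem 4.** *Let $\mathcal X$ be the ball of radius $R$ with $d\ge2$. Fix an agent $i$, admissible filters $h^1,\dots,h^k$ and $\varepsilon\in(0,1)$, and let $\mathcal P^*=\inf_\beta\mathcal P_i(h^\beta)$. There are $v_0$ and $C$ such that the following holds whenever $v\ge v_0$ and $T\ge Cv$. For every algorithm, some linear losses satisfying Assumption 2 have $\max_aV_T(h^a)\le v$ and*
$$\mathbb E\,\mathrm{Reg}_T(i)\ge(1-\varepsilon)R\sqrt{\mathcal P^*v}.$$

The budgets imply $V_T(h^\beta)\le v$ for every $\beta$, so (1) matches this bound. In particular, let $\mathfrak R_i(T,v)$ be the minimax regret of agent $i$ under a single admissible budget $V_T(h)\le v$. On the ball with $d\ge2$,
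$$\lim_{v\to\infty}\ \sup_T\ \frac{\mathfrak R_i(T,v)}{\sqrt v}=R\sqrt{\mathcal P_i(h)} .$$

**Theorem 5.** *Let $\mathcal X$ be the ball of radius $R$, let $G\ge2\alpha R$ and $L\ge\alpha>0$, and let $h$ be admissible. Suppose an algorithm guarantees*
$$\mathbb E\,\mathrm{Reg}_T(i,u)\le\frac{\gamma}{N\alpha}\sum_{t\le T}\frac{v_t}t+o(\log T)$$
*for some $\gamma\ge0$, uniformly over $u\in\mathcal X$ and $\alpha$-strongly convex losses satisfying Assumption 2. Then $\gamma\ge\mathcal P_i(h)/2$.*

## 5 APPLICATIONS

**Trends, seasonality and moving data.** Call a point $(t,j)$ *hidden* from $i$ if $-\tau_{ij}<t\le0$. Let $K(s,k)=\binom{s+2k}{2k+1}/\binom{2k}{k}$.

**Proposition 6.** *Fix an agent $i$ and let $\tau_i=\max_j\tau_{ij}$.*

*(a) If $h=q(z)\mathbf 1^\top$ with $q\ne0$, then $\mathcal P_i(h)=\mathbf 1^\top A_q^{-1}\mathbf 1$, where $A_q$ is the $\tau_i\times\tau_i$ Toeplitz matrix with symbol $|q|^2$. For $q=(1-z)^k$, this equals $K(\tau_i,k)$.*

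*(b) If $h=(1-z)^kI$, then $\sum_jK(\tau_{ij},k)\le\mathcal P_i(h)\le\sum_j\tau_{ij}^{2k+1}$.*

*(c) Let $(h\mathbf a)_{t,j}=a_{t,j}-a_{t-P,\pi(j)}$ for an integer $P\ge1$ and a permutation $\pi$. Split the hidden points into maximal runs along the map $(t,j)\mapsto(t-P,\pi(j))$. If the runs have lengths $\ell_1,\ell_2,\dots$, then $\frac1{12}\sum_a\ell_a^3\le\mathcal P_i(h)\le\sum_a\ell_a^3$.*

For $N\ge2$, we have $\tau=O(\rho^{-1/2}\log N)$ (Chung et al., 1994). Theorem 2 and part (b) with $k=1$ therefore recover the leading gradient-variation term of Anonymous (2027). The case $k=0$ recovers its small-loss term for losses that are nonnegative on $\mathbb R^d$, since then $\|\nabla f\|^2\le2Lf$.

Part (c) with $P=1$ describes slowly changing tasks that pass from agent to agent. On the cycle, where $\rho\asymp N^{-2}$, stationary tasks have the factor $\rho^{-3/4}$. Motion can reduce it.

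**Corollary 7.** *On the $N$-cycle with $P=1$, every permutation has $\mathcal P_i(h)=\Omega(N^{5/2})$. If $N$ is a Fibonacci number and $\pi$ is rotation by the preceding Fibonacci number, then $\mathcal P_i(h)=O(N^{5/2})$.*

For these $N$, the best factor is thus $\Theta(\rho^{-3/8})$. Theorem 2 attains it without knowing $\pi$.

**Stochastic losses with drift.** We consider a special case of the stochastically extended adversarial model (Sachs et al., 2022). Fix $u\in\mathcal X$ and suppose that $\nabla f_{t,j}(u)=s_{t,j}+\xi_{t,j}$, where $\mathbf s$ is deterministic. Given the past, let $\xi_{t,1},\dots,\xi_{t,N}$ be independent with mean zero. Put
$$\sigma_{1:T}^2=\mathbb E\|\boldsymbol\xi\|^2,\qquad \Sigma_{1:T}^2(h)=\sum_{t=m+1}^T\|(h\mathbf s)_t\|^2 .$$

**Theorem 8.** *In this model, let Assumptions 1 and 2 hold almost surely. Then Theorem 1 holds for $\mathbb E\,\mathrm{Reg}_T(i,u)$, with a possibly larger $n_0$, when $\mathcal P_i(h)V_T(h,u)$ is replaced by $\sigma_{1:T}^2+\mathcal P_i(h)\Sigma_{1:T}^2(h)$.*

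*Suppose further that $\mathbb E\|\xi_{t,j}\|^2\le\sigma^2$ with $\sigma>0$, and that $\bar s_t=\int_{-\Omega}^{\Omega}e^{\mathrm it\omega}\,d\chi(\omega)$ for a fixed finite vector measure $\chi$ and some $\Omega<\pi$. Then the choices $\eta=R/(\sigma\sqrt{NT})$ and $n=N+\lceil\log T\rceil$ give*
$$\mathbb E\,\mathrm{Reg}_T(i,u)\le(1+o(1))\,R\sigma\sqrt{NT}\qquad(T\to\infty).$$

Such drift can have gradient variation of order $T$. Nevertheless, neither the drift nor the topology appears in the leading term.

## 6 CONCLUSION

For every admissible quadratic measure, a least-squares problem over hidden pulses determines the asymptotic minimax regret on the ball in dimension at least two. One algorithm adapts to all these measures within a constant factor for the worst agent. Explicit additive terms, and the price under limited bandwidth, remain open.

## A AUXILIARY RESULTS

### A.1 The Smoothed Potential

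**Lemma 1.** *The function $\Phi$ is $C^2$, with $\nabla\Phi\in\mathcal X$, $\Phi\ge\Phi_0$ and $\Phi(0)\le\eta d^2\lambda^2$. Moreover,*
$$0\preceq\nabla^2\Phi\preceq\eta I,\qquad \nabla^2\Phi(\theta+y)\preceq e^{\|y\|/\lambda}\,\nabla^2\Phi(\theta).$$

*Proof.* The gradient $\nabla\Phi_0(\theta)$ is the projection of $x_0+\eta\theta$ onto $\mathcal X$, so its average $\nabla\Phi(\theta)$ lies in $\mathcal X$. The map $\nabla\Phi_0$ is $\eta$-Lipschitz, and almost everywhere it has a symmetric Jacobian $J$ with $0\preceq J\preceq\eta I$.

If $\varphi$ is the density of $Y$, then $\nabla^2\Phi(\theta)=\int J(y')\varphi(y'-\theta)\,dy'$. Translating $\varphi$ by $y$ multiplies it pointwise by at most $e^{\|y\|/\lambda}$. This proves continuity of the Hessian and both Hessian bounds.

Jensen's inequality gives $\Phi\ge\Phi_0$. Finally, $\Phi_0(Y)\le\langle x_0,Y\rangle+\frac\eta2\|Y\|^2$, while $\mathbb EY=0$ and $\mathbb E\|Y\|^2=d(d+1)\lambda^2$. ∎

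### A.2 Regret Decomposition

For an interval $I\subseteq[T]$, let $\mathbf g_I$ be $\mathbf g$ set to zero outside $I$. Define
$$S_i(I,u)=\sum_{t\in I}\Big[\langle\bar g_t,x_{t,i}-u\rangle+\frac L2\sum_j\|x_{t,i}-x_{t,j}\|^2\Big],$$
$$\mathcal D_I=\sum_{t\in I}\sum_j\big[f_{t,j}(u)-f_{t,j}(x_{t,j})-\langle g_{t,j},u-x_{t,j}\rangle\big].$$

**Lemma 2.** *We have $\mathrm{Reg}_T(i,u)\le S_i([T],u)-\mathcal D_{[T]}$ and $\|\mathbf g_I-\mathbf g^u_I\|^2\le2L\mathcal D_I$. For a constant $A=A(h)$,*
$$\|h\mathbf g_I\|\le\Big(\sum_{t\in I}v_t\Big)^{1/2}+A\big(G+\sqrt{L\mathcal D_I}\big).\tag{2}$$

*Proof.* For the first claim, bound $f_{t,j}(x_{t,i})$ by smoothness around $x_{t,j}$ and sum. The second claim sums the inequality
$$\|\nabla f(x)-\nabla f(u)\|^2\le2L\,[f(u)-f(x)-\langle\nabla f(x),u-x\rangle],$$
valid for convex $L$-smooth $f$ on $\mathbb R^d$ (Nesterov, 2018, Theorem 2.1.5).

The sequence $h\mathbf g^u_I$ agrees with $h\mathbf g^u$ at every $t$ with $[t-m,t]\subseteq I$. It has at most $2m$ other nonzero terms, each of norm at most $\sqrt NG\sum_l\|h_l\|$. Since $h$ has operator norm at most $\sum_l\|h_l\|$, the triangle inequality gives (2). ∎

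### A.3 Factoring Out Invisible Patterns

**Lemma 3.** *Fix $i$ and an admissible $h$. Then $0<\mathcal P_i(h)<\infty$. There are an $r\times N$ filter $B$ and filters $h',c$ with $h=h'B$ and $\mathbf 1^\top=cB$, such that:*

*(a) $(B\mathbf a)_t$ involves only entries $a_{s,j}$ with $s\le t-\tau_{ij}$, and $(ce)_t$ involves only $e_s$ with $s\le t+\tau$.*

*(b) A bounded sequence $e$ with entries in a Hilbert space vanishes if $h'e=0$ and $ce=0$.*

*(c) $qc=q'h'$ for a nonzero scalar polynomial $q$ and a polynomial row $q'$.*

*(d) If $a\in\ell_2(\mathbb Z;\mathbb R^r)$ has $a_t=0$ for $t\le0$ and $(ca)_t=0$ for $t\ge1$, then $\big(\sum_t(ca)_t\big)^2\le\mathcal P_i(h)\|h'a\|^2$.*

*Proof.* After clearing denominators, admissibility says that $\ker h\subseteq\ker\mathbf 1^\top$ over $\mathbb R(z)$. Hence $q\mathbf 1^\top=q'h$ for some polynomials $q\ne0$ and $q'$. For a hidden pulse, $\bar p$ is supported on $(-\tau,0]$, and $q$ acts injectively on this finite-dimensional space. Thus $|M(\mathbf p)|\le C\|q\bar p\|\le C'\|h\mathbf p\|$, so the price is finite. The pulse with a single nonzero entry at $(0,i)$ shows that it is positive.

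Let $Z=\operatorname{diag}(z^{\tau_{ij}})_{j\in[N]}$. The matrix $z^\tau\binom{h}{\mathbf 1^\top}Z^{-1}$ is polynomial, of some rank $r\ge1$. Its Smith normal form (Kailath, 1980, Section 6.3) writes it as
$$U\operatorname{diag}(\phi_1\psi_1,\dots,\phi_r\psi_r)\,W .$$
Here $U$ is polynomial with a polynomial left inverse, and $W$ is polynomial with a polynomial right inverse. We have split each nonzero invariant factor into real polynomials, so that $\phi_k$ has all its zeros on the unit circle and $\psi_k$ has none there. Set
$$B=\operatorname{diag}(\phi_k)\,WZ,\qquad \binom{h'}{c}=z^{-\tau}U\operatorname{diag}(\psi_k).$$

Part (a) follows from these formulas. For (b), the left inverse of $U$ gives $\psi_ke_k=0$, and $1/\psi_k$ has an absolutely summable Laurent series on the unit circle. For (c), cancel $B$, which has full row rank, from $qcB=q'h'B$.

For (d), let $\mathbf p$ range over the fields satisfying (P1). Then $Z\mathbf p$ ranges over $z\mathbb R[z]^N$, so $B\mathbf p$ ranges over $\bigoplus_kz\phi_k\mathbb R[z]$. This space is dense in $\ell_2(\mathbb Z_{\ge1};\mathbb R^r)$. Indeed, a sequence orthogonal to $z\phi_k\mathbb R[z]$ solves a linear recurrence whose characteristic roots all have modulus one. Such a solution is square-summable only if it is zero.

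Choose fields $\mathbf p^\nu$ satisfying (P1) with $B\mathbf p^\nu\to a$. Then $h\mathbf p^\nu\to h'a$ and $\bar p^\nu\to ca$ in $\ell_2$. For each $t\ge1$, subtract $\bar p^\nu_t$ from $p^\nu_{t,i}$. This correction tends to zero in $\ell_2$, and it turns $\mathbf p^\nu$ into a hidden pulse whose mass tends to $\sum_t(ca)_t$. Passing to the limit in $M(\mathbf p)^2\le\mathcal P_i(h)\|h\mathbf p\|^2$ proves (d). ∎

### A.4 Unpredictable Stationary Sequences

A family $(\mathsf e_{t,k})_{t\in\mathbb Z,k\in[r]}$ in a real Hilbert space is *stationary* if its inner products are invariant under time shifts. The next proof uses the classical projections onto innovations (see Gordin, 1969).

**Lemma 4.** *Let $\mathsf e$ be stationary and let $\mathsf g=c\mathsf e$. Suppose that $\mathsf g_0\perp\mathsf e_{s,k}$ for all $s\le0$ and all $k$. Then*
$$\sum_{|l|<\tau}\langle\mathsf g_0,\mathsf g_l\rangle\le\mathcal P_i(h)\,\|(h'\mathsf e)_0\|^2 .$$
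*If moreover $(h'\mathsf e)_0=0$, then $\mathsf e=0$.*

*Proof.* Let $\Pi_t$ project onto the closed span of the $\mathsf e_{s,k}$ with $s\le t$. The projections $\Delta_t=\Pi_t-\Pi_{t-1}$ are mutually orthogonal. By stationarity, every filtered version $\mathsf y$ of $\mathsf e$ satisfies
$$\sum_t\|\Delta_1\mathsf y_t\|^2=\sum_s\|\Delta_s\mathsf y_0\|^2\le\|\mathsf y_0\|^2.\tag{3}$$
The hypothesis and Lemma 3(a) give $\mathsf g_t=\sum_{s=t+1}^{t+\tau}\Delta_s\mathsf g_t$. In particular, $\mathsf g_0\perp\mathsf g_l$ for $|l|\ge\tau$. Stationarity then yields
$$\sum_{|l|<\tau}\langle\mathsf g_0,\mathsf g_l\rangle=\sum_{l,s}\langle\Delta_s\mathsf g_0,\Delta_s\mathsf g_l\rangle=\Big\|\sum_t\Delta_1\mathsf g_t\Big\|^2.$$

Put $a_t=\Delta_1\mathsf e_t$. This sequence is square-summable by (3) and vanishes for $t\le0$. Also $(ca)_t=\Delta_1\mathsf g_t=0$ for $t\ge1$. Apply Lemma 3(d) to each coordinate in an orthonormal basis of the range of $\Delta_1$, and add the results. This bounds the last display by $\mathcal P_i(h)\|h'a\|^2$, and (3) gives $\|h'a\|\le\|(h'\mathsf e)_0\|$.

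If $(h'\mathsf e)_0=0$, then $h'\mathsf e=0$, so $q\mathsf g=0$ by Lemma 3(c). The finitely supported sequence $(\Delta_1\mathsf g_t)_t$ is then annihilated by $q\ne0$, so it vanishes. Hence $\mathsf g=0$, and Lemma 3(b) gives $\mathsf e=0$. ∎

## B OMITTED PROOF DETAILS FOR THEOREM 1

Call a sequence of positive semidefinite matrices $(H_t)_{t\in\mathbb Z}$ *$n$-slow* if
$$(1-n^{-2})H_t\preceq H_s\preceq(1+n^{-2})H_t\qquad\text{whenever }|s-t|\le n .$$
For finitely supported vector sequences, let $\langle a,b\rangle_H=\sum_t\langle a_t,H_tb_t\rangle$. For a sequence with several channels, $\|\cdot\|_H^2$ is summed over the channels.

If $-\delta H\preceq E\preceq\delta H$, then $|\langle x,Ey\rangle|\le\delta\|x\|_H\|y\|_H$. Hence, for an $n$-slow sequence and $|l|\le n$,
$$|\langle z^la,z^lb\rangle_H-\langle a,b\rangle_H|\le n^{-2}\|a\|_H\|b\|_H.\tag{4}$$

**Lemma 5.** *For infinitely many $n$, suppose we are given an $n$-slow sequence $H$ and an $r$-channel sequence $e$ with $\|e\|_H\le1$, in any dimension. Along a subsequence, there is a stationary family $\mathsf e$ such that*
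$$\langle be,b'e\rangle_H\to\langle(b\mathsf e)_0,(b'\mathsf e)_0\rangle$$
*for all fixed row filters $b,b'$. The same holds for random $H$ and $e$ if $\langle\cdot,\cdot\rangle_H$ includes an expectation.*

*Proof.* Inequality (4) holds in both cases. It shows that each number $\langle z^{-s}e_k,z^{-t}e_{k'}\rangle_H$ is bounded for large $n$. A diagonal argument makes all these numbers converge. The limit is a positive semidefinite kernel, so it is the Gram kernel of vectors $\mathsf e_{t,k}$ in a Hilbert space. It is shift-invariant by (4). The claim follows by bilinearity. ∎

For a field $\mathbf g$, define the short-lag autocorrelation and the explained energy by
$$\Lambda=\|\bar g\|_H^2+2\sum_{l=1}^{\tau-1}\langle\bar g,z^l\bar g\rangle_H,\qquad E_i=\|\bar g\|_H^2-\min_{\|w\|\le1}\|\hat g_{\cdot,i}(w)-\bar g\|_H^2\ \ge0 .$$

**Lemma 6.** *Let $h$ be admissible and $\varepsilon>0$. There is an integer $n_1=n_1(\mathcal G,h,\varepsilon)\ge N$ such that, for every $n\ge n_1$, dimension, $n$-slow sequence $H$, field $\mathbf g$ and agent $i$,*
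$$\Lambda+\frac7n\|\bar g\|_H^2\le(1+\varepsilon)\mathcal P_i(h)\|h\mathbf g\|_H^2+nE_i .$$

*Proof.* Suppose the inequality fails for some agent $i$ and infinitely many $n$. Let $e=B\mathbf g$, so that $\bar g=ce$ and $h\mathbf g=h'e$. For large $n$, (4) bounds the left side in absolute value by a constant times $\|e\|_H^2$. Hence $\|e\|_H>0$, and we may rescale so that $\|e\|_H=1$. The failure then forces $E_i=O(1/n)$. Take a limit $\mathsf e$ from Lemma 5, and let $\mathsf g=c\mathsf e$.

Fix $s\le0$ and $k$. By Lemma 3(a), once $n$ is large, $z^{-s}e_k=\hat g_{\cdot,i}(w)$ for one fixed weight vector $w$. For all real $\delta$ with $|\delta|\,\|w\|\le1$,
$$E_i\ge2\delta\langle\bar g,z^{-s}e_k\rangle_H-\delta^2\|z^{-s}e_k\|_H^2 .$$
Let $n\to\infty$, and then let $\delta\to0$ from both sides. This gives $\mathsf g_0\perp\mathsf e_{s,k}$.

Lemma 4 now gives $\lim\Lambda\le\mathcal P_i(h)\|(h'\mathsf e)_0\|^2$. The assumed failure gives $\lim\Lambda\ge(1+\varepsilon)\mathcal P_i(h)\|(h'\mathsf e)_0\|^2$. Therefore $(h'\mathsf e)_0=0$, and Lemma 4 gives $\mathsf e=0$. This contradicts $\|\mathsf e_0\|=1$. ∎

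**Lemma 7.** *Run Algorithm 1 with $n\ge N$ and $\eta\le(48n^4L)^{-1}$. Then $(H_t)$ is $n$-slow, and for all $i$ and $u\in\mathcal X$,*
$$2S_i([T],u)\le\frac{\|u-x_0\|^2}\eta+\Lambda+\frac7n\|\bar g\|_H^2-nE_i+\eta(7dn^4G)^2 .$$

*Proof.* Write $\hat g_t=\hat g_{t,i}(w_{t,i})$ for $t\in[T]$, and $\hat g_t=0$ otherwise. Then $\|\hat g_t\|\le nG$, $\|\bar g_t\|\le nG$ and $\tau\le n$. So the point $\theta_{t-\tau}-n\hat g_t$, and every $\theta_s$ with $|s-t|\le n$, lie within $2n^2G$ of $\theta_t$. By Lemma 1, every Hessian in that ball lies between $(1-n^{-2})H_t$ and $(1+n^{-2})H_t$. In particular, $(H_t)$ is $n$-slow.

*Regression.* Since $H_t\preceq\eta I$, we have $\|\nabla\ell_{t,i}\|^2\le4n^2\eta G^2\ell_{t,i}$. The update runs $\tau$ interleaved copies of projected gradient descent, as in Weinberger & Ordentlich (2002). For $\|w\|\le1$, the usual telescoping bound gives
$$\sum_{t\le T}\big[\ell_{t,i}(w_{t,i})-\ell_{t,i}(w)\big]\le\frac\tau{2\zeta}+\frac\zeta2\sum_{t\le T}\|\nabla\ell_{t,i}(w_{t,i})\|^2\le2n^5\eta G^2+\frac1{2n^2}\sum_{t\le T}\ell_{t,i}(w_{t,i}).$$
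Rearranging and choosing the best $w$ gives the first inequality below. The second follows from the triangle inequality.
$$\|\hat g-\bar g\|_H^2\le(1+n^{-2})\|\bar g\|_H^2-E_i+4n^5\eta G^2,\qquad \|\hat g\|_H^2\le6\|\bar g\|_H^2+8n^5\eta G^2.\tag{5}$$

*Potential.* Let $\delta_t=\langle\bar g_t,x_{t,i}\rangle+\Phi(\theta_t)-\Phi(\theta_{t-1})$. Since $\Phi\ge\Phi_0$,
$$\sum_t\langle\bar g_t,x_{t,i}-u\rangle\le\frac{\|u-x_0\|^2}{2\eta}+\Phi(0)+\sum_t\delta_t .$$
Taylor's theorem gives averages $H',H''$ of Hessians in the ball above such that
$$2\delta_t=\langle\bar g_t,H''\bar g_t\rangle+2\Big\langle\bar g_t,\,H'\Big(\sum_{l=1}^{\tau-1}\bar g_{t-l}-n\hat g_t\Big)\Big\rangle .$$
Replace both matrices by $H_t$ and sum over $t$. By (4) and Cauchy–Schwarz, the total error is at most
$$n^{-2}\big(4\tau\|\bar g\|_H^2+2n\|\bar g\|_H\|\hat g\|_H\big)\le\frac5n\|\bar g\|_H^2+\frac1n\|\hat g\|_H^2 .$$
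The main term is
$$\Lambda-2n\langle\bar g,\hat g\rangle_H=\Lambda+n\big(\|\hat g-\bar g\|_H^2-\|\bar g\|_H^2-\|\hat g\|_H^2\big).$$
Using (5), we obtain $2\sum_t\delta_t\le\Lambda-nE_i+\frac6n\|\bar g\|_H^2+4n^6\eta G^2$.

*Disagreement.* We have $x_{t,i}-\nabla\Phi(\theta_{t-\tau})=-n\tilde H\hat g_t$ for another average $\tilde H$ of nearby Hessians, and $\tilde H^2\preceq\eta\tilde H\preceq2\eta H_t$. Applying (5) to every agent gives
$$L\sum_{t,j}\|x_{t,i}-x_{t,j}\|^2\le8LNn^2\eta\big(6\|\bar g\|_H^2+8n^5\eta G^2\big)\le\frac1n\|\bar g\|_H^2+2n^4\eta G^2 .$$
Adding these bounds and $2\Phi(0)\le32d^2n^8\eta G^2$ proves the lemma. ∎

**Proof of Theorem 1.** Combine Lemmas 6 and 7 with $H_t\preceq\eta I$. A run on an interval $I$, with $n\ge n_1(\mathcal G,h,\varepsilon)$ and $\eta\le(48n^4L)^{-1}$, satisfies
$$S_i(I,u)\le\frac{\|u-x_0\|^2}{2\eta}+\frac\eta2\Big[(1+\varepsilon)\mathcal P_i(h)\|h\mathbf g_I\|^2+(7dn^4G)^2\Big].\tag{6}$$
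Apply this with $I=[T]$ and accuracy $\varepsilon/3$. By (2), for some $A'=A'(h,\varepsilon)$,
$$\|h\mathbf g\|^2\le(1+\varepsilon/3)V_T(h,u)+A'(G^2+L\mathcal D_{[T]}).$$
Take $n_0\ge\max\{n_1(\mathcal G,h,\varepsilon/3),\,2\mathcal P(h)A'\}$ and note that $(1+\varepsilon/3)^2\le1+\varepsilon$. The extra terms total at most $\frac{\eta n}2(G^2+L\mathcal D_{[T]})$. The first is absorbed by replacing $7$ with $8$. The second is cancelled by $-\mathcal D_{[T]}$ in Lemma 2. ∎

## C OMITTED PROOF DETAILS FOR THEOREMS 2 AND 3

Before round $t$, every agent knows all gradients through round $t-\tau$. It can therefore reconstruct all decisions through that round. Each epoch below runs Algorithm 1 afresh.

**Proof of Theorem 2.** Epoch $k=0,1,\dots$ uses
$$x_0=0,\qquad n_k=\lfloor2^{k/4}N\rfloor,\qquad Q_k=2^kN^4(7dG+48LR),\qquad \eta_k=R/Q_k .$$
These choices ensure that $7dn_k^4G\le Q_k$ and $\eta_k\le(48n_k^4L)^{-1}$. Before round $t$, let $I$ be the part of the current epoch up to round $t-\tau$. All agents start the next epoch if
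$$\max_{j\in[N],\,u'\in\mathcal X}S_j(I,u')>2RQ_k .$$

The last $\tau$ rounds of an epoch add at most $2\tau NR(G+LR)\le RQ_k$ to $S_i$. So epoch $k$ contributes at most $3RQ_k$. If $k^*$ is the final epoch, then $S_i([T],u)\le6RQ_{k^*}$.

Fix $h$. If $k^*=0$ or $n_{k^*-1}<n_1(\mathcal G,h,1)$, then $Q_{k^*}\le C(\mathcal G,h)(dG+LR)$ and we are done. Otherwise, let $k=k^*-1$. Apply (6) with $\varepsilon=1$ to the interval $I$ that ended epoch $k$:
$$2RQ_k<RQ_k+\frac R{Q_k}\mathcal P(h)\|h\mathbf g_I\|^2 .$$
Thus $Q_{k^*}\le2\sqrt{\mathcal P(h)}\,\|h\mathbf g_I\|$. Lemma 2 gives
$$\mathrm{Reg}_T(i,u)\le12R\sqrt{\mathcal P(h)}\Big(\sqrt{V_T(h,u)}+AG+A\sqrt{L\mathcal D_{[T]}}\Big)-\mathcal D_{[T]} .$$
The two terms containing $\mathcal D_{[T]}$ sum to at most $36\mathcal P(h)A^2LR^2$. ∎

**Proof of Theorem 3.** Let $t_k=2^{k+2}\tau$, and play $0$ through round $t_0$. Epoch $k\ge0$ covers $I_k=(t_k,t_{k+1}]\cap[T]$, with $n_k=N+k$ and $\eta_k=8/(N\alpha t_k)$. Its center is the average of all agents' decisions over $J_k=(t_k/4,t_k/2]$, which every agent knows in time.

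Jensen's inequality and strong convexity give $\|u-x_0\|^2/(2\eta_k)\le\mathcal D_{J_k}/2$. Beyond an index independent of $T$ and of the losses, (6) applies with $\varepsilon=1$, and $4\eta_k\mathcal P_i(h)A^2L\le\frac12$. For those epochs, (2) gives
$$S_i(I_k,u)\le\frac{\mathcal D_{J_k}+\mathcal D_{I_k}}2+2\eta_k\mathcal P_i(h)\sum_{t\in I_k}v_t+\eta_k\big(4\mathcal P_i(h)A^2+25d^2n_k^8\big)G^2 .$$
The earlier rounds contribute a constant, and the last term is summable over $k$. The intervals $J_k$ are disjoint, as are the $I_k$. Hence $-\mathcal D_{[T]}$ in Lemma 2 cancels the divergences. Finally, $\eta_k\le16/(N\alpha t)$ for $t\in I_k$. ∎

## D OMITTED PROOF DETAILS FOR LOWER BOUNDS

Both constructions use fields
$$b_{t,j}=\sum_sp^{(s)}_{t-s,j}\,\xi_s ,$$
where each $\mathbf p^{(s)}$ is a hidden pulse for $i$. By (P1), $x_{t,i}$ depends only on the $\xi_s$ with $s<t$ and on the algorithm's randomness. By (P2), $\bar b_t$ involves only the $\xi_s$ with $s\ge t$.

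### D.1 Proof of Theorem 4

Let $\mathcal K$ be the convex hull of the vectors $(\|h^a\mathbf p\|^2)_{a\le k}$, taken over hidden pulses of mass one. The minimax theorem gives
$$\inf_{y\in\mathcal K}\max_ay_a=\sup_\beta\inf_{y\in\mathcal K}\langle\beta,y\rangle=1/\mathcal P^* .$$
So some finite mixture of such pulses has all $k$ mean energies at most $(1+\varepsilon)/\mathcal P^*$. Scale these pulses to a common mass $M>0$, small enough that $\|b_{t,j}\|\le G$ whenever the $\xi_s$ are unit vectors.

Let $T'=\lfloor\mathcal P^*v/((1+2\varepsilon)M^2)\rfloor$. Assign the pulses to the times $s=\tau,\dots,\tau+T'-1$ in the proportions of the mixture, up to rounding. Then $\mathbf b$ is supported on $[1,T'+O(1)]$, which lies in $[T]$ for suitable $C$ and $v_0$.

Following Abernethy et al. (2008), let $\xi_s$ be an independent uniform sign times a unit vector orthogonal to $\sum_{s'<s}\xi_{s'}$. Set $f_{t,j}(x)=\langle b_{t,j},x\rangle$. The $\xi_s$ are martingale differences, so agent $i$ has expected loss zero. Also $\|\sum_t\bar b_t\|=M\|\sum_s\xi_s\|=M\sqrt{T'}$. The expected regret is therefore exactly $RM\sqrt{T'}$.

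For each $a$, the diagonal terms in the expansion of $\|h^a\mathbf b\|^2$ sum to
$$\sum_s\|h^a\mathbf p^{(s)}\|^2\le\frac{1+\varepsilon}{1+2\varepsilon}\,v+O(1).$$
The cross terms, grouped by their later index, form a martingale with bounded increments. By Azuma's inequality, all $k$ budgets hold except with probability $e^{-\Omega(T')}$. Since the regret is always $O(T')$, the exceptional event contributes $o(1)$.

Some realization therefore meets all budgets and has expected regret at least $RM\sqrt{T'}-o(1)$. As $(1+2\varepsilon)^{-1/2}>1-\varepsilon$, the claim follows for large $v$. ∎

### D.2 Proof of Theorem 5

Fix a hidden pulse $\mathbf p$ of mass $M\ne0$, supported on times $(-\tau,\nu]$ with $\nu\ge0$. Scale it so that $\sum_{t,j}|p_{t,j}|\le\alpha R$, and use it for every $s$.

For $\delta\in(0,1)$, draw $\mu$ with density $\delta^{-1}\cos^2(\pi\mu/(2\delta))$ on $[-\delta,\delta]$. Given $\mu$, let $(\xi_s)_{s>-\nu}$ be independent signs of mean $\mu$. With $\mathbf v$ a fixed unit vector, set
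$$f_{t,j}(x)=\frac\alpha2\|x\|^2+b_{t,j}\langle\mathbf v,x\rangle,\qquad u=-\frac{\mu M}{N\alpha}\mathbf v\in\mathcal X .$$
These losses satisfy Assumption 2. Given $\mu$ and $x_{t,i}$, the mean of $\bar b_t$ is $\mu M$. So the expected regret in round $t$ is $\frac{N\alpha}2\mathbb E\|x_{t,i}-u\|^2$.

The van Trees inequality (Gill & Levit, 1995) bounds the mean squared error of any estimator below by $1/(kJ+J_0)$. Here $k$ is the number of samples, $J$ bounds the Fisher information of one sample, and $J_0$ is that of the prior. We have $k\le t+\nu$, $J=(1-\delta^2)^{-1}$ and $J_0=\pi^2/\delta^2$. Summing over rounds gives
$$\mathbb E\,\mathrm{Reg}_T(i,u)\ge\frac{(1-\delta^2)M^2}{2N\alpha}\log T-O(1).$$

The gradient $\nabla f_{t,j}(u)$ is $\sum_sp_{t-s,j}(\xi_s-\mu)\mathbf v$ plus $\mu$ times a fixed vector depending only on $j$. Hence $\mathbb Ev_t\le\|h\mathbf p\|^2+O(\delta^2)$. Averaging the assumed guarantee and letting $T\to\infty$ gives
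$$\gamma\big(\|h\mathbf p\|^2+O(\delta^2)\big)\ge(1-\delta^2)M^2/2 .$$
Let $\delta\to0$ and take the supremum over $\mathbf p$. ∎

## E OMITTED PROOF DETAILS FOR APPLICATIONS

### E.1 Trends, Seasonality and Moving Data

**Proof of Proposition 6.** (a) A farthest agent can realize any network sum $y$ supported on $(-\tau_i,0]$, and no other sums occur. Thus the price is $\max_y(\mathbf 1^\top y)^2/(y^\top A_qy)=\mathbf 1^\top A_q^{-1}\mathbf 1$.

For $q=(1-z)^k$, index $y$ by $l=0,\dots,\tau_i-1$ and take $y_l=\binom{l+k}k\binom{\tau_i-1-l+k}k$. This is a polynomial in $l$ of degree $2k$ with leading coefficient $(-1)^k/k!^2$. It vanishes at the $k$ integers on each side of the index range. So $A_q$ acts on it as $(-1)^k$ times the central difference of order $2k$, giving $A_qy=\binom{2k}k\mathbf 1$. Vandermonde's identity gives $\mathbf 1^\top y=\binom{\tau_i+2k}{2k+1}$.

For (b) and (c), note two facts. Every field supported on hidden points is a hidden pulse. When mass and energy split over independent pieces, the optimal ratios add, by Cauchy–Schwarz.

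(b) The lower bound applies the calculation in (a) to each agent separately. For the upper bound, (P1) shows that on $(-\tau_{ij},0]$ the sequence $p_{\cdot,j}$ is the $k$-fold partial sum of its $k$-th difference. Partial summation on this interval has norm at most $\tau_{ij}$. Hence
$$\Big|\sum_{t\le0}p_{t,j}\Big|\le\tau_{ij}^{k+1/2}\,\|(1-z)^kp_{\cdot,j}\| .$$
Sum over $j$ and apply Cauchy–Schwarz.

(c) For fields supported on hidden points, the energy splits over the runs. A run of length $\ell$ contributes $K(\ell,1)\ge\ell^3/12$. Conversely, by (P1), every hidden pulse vanishes at the point just before a run begins. The upper bound argument in (b), with $k=1$, therefore applies to each run. ∎

**Proof of Corollary 7.** Call $-t$ the *depth* of $(t,j)$. At most $s^2$ points of depth $0,\dots,s-1$ are not hidden. Taking $s=\lfloor\sqrt{N/2}\rfloor$ leaves at least $N/2$ runs of length at least $s$. This gives the lower bound.

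Now let $N=\mathrm{Fib}_k$ and $\pi(j)=j+\mathrm{Fib}_{k-1}$. For $q=\mathrm{Fib}_l\le N$, the fraction $\mathrm{Fib}_{l-1}/q$ is reduced and lies within $q^{-2}$ of $\mathrm{Fib}_{k-1}/N$. So any $q$ successive positions of a trajectory lie within $N/q$ of the $q$ points of an evenly spaced grid. One of them is within distance $2N/q$ of $i$.

Consider a run with depths $s,\dots,s+\ell-1$. Its deepest $\lceil\ell/2\rceil$ points contain $q\ge\ell/4$ successive points, for some Fibonacci number $q$. All of them are hidden, so $s+\lfloor\ell/2\rfloor<8N/\ell$. Consequently $\ell(s+\ell-1)<16N$.

A hidden point of depth $s'$ therefore belongs to a run of length at most $\min\{5\sqrt N,16N/s'\}$. Summing the squared run length over all hidden points gives
$$\sum_a\ell_a^3\le N\sum_{s'\ge0}\min\{25N,(16N/s')^2\}=O(N^{5/2}).\qquad∎$$

### E.2 Stochastic Losses with Drift

**Proof of Theorem 8.** Write $\mathbf g=\mathbf s+\boldsymbol\xi+\mathbf r$, with all fields zero outside $[T]$. Lemma 2 gives $\|\mathbf r\|^2\le2L\mathcal D_{[T]}$. From now on, $\langle\cdot,\cdot\rangle_H$ includes an expectation, and $\Lambda$ and $E_i$ are defined with this inner product. Lemma 7 still bounds $\mathbb E\,S_i([T],u)$, because an expected minimum is at most the minimum of the expectations.

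We claim that for all $n$ beyond a threshold depending only on $(\mathcal G,h,\varepsilon)$,
$$\Lambda+\frac7n\|\bar g\|_H^2\le(1+\varepsilon)\big(\|\boldsymbol\xi\|_H^2+\mathcal P_i(h)\|h\mathbf s\|_H^2\big)+n\|\mathbf r\|_H^2+nE_i.\tag{7}$$

Suppose (7) fails for infinitely many $n$. As in Lemma 6, rescale the inner product so that $\|B\mathbf s\|_H^2+\|\boldsymbol\xi\|_H^2+\|\mathbf r\|_H^2=1$. The left side is then bounded, so $\|\mathbf r\|_H\to0$ and $E_i\to0$. Lemma 5 gives a joint stationary limit $(\mathsf e,\mathsf x)$ of $(B\mathbf s,\boldsymbol\xi)$.

Fix $l\in\mathbb Z$ and $j$. Let $a$ be a channel of $B\mathbf s$, or let $a=\xi_{\cdot,k}$ with $(k,l)\ne(j,0)$. In $\langle\xi_{\cdot,j},z^la\rangle_H$, replacing $H_t$ by $H_{t-n}$ changes the value by $O(n^{-2})$. For $n>|l|$, the matrix $H_{t-n}$ is determined before the noise in the $t$-th term is drawn, so that term has mean zero. Hence the vectors $\mathsf x_{t,j}$ are orthogonal to each other and to $\mathsf e$.

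As in Lemma 6, $E_i\to0$ makes $(c\mathsf e+\bar{\mathsf x})_0$ orthogonal to every channel of $(\mathsf e+B\mathsf x)_s$ for $s\le0$. The vector $(B\mathsf x)_s$ involves only negative times. It follows that $(c\mathsf e)_0\perp\mathsf e_{s,k}$ for all $s\le0$ and all $k$. Lemma 4 gives
$$\lim\Lambda\le\|\mathsf x_0\|^2+\mathcal P_i(h)\|(h'\mathsf e)_0\|^2 .$$
The failure of (7) makes this limit at least $1+\varepsilon$ times the right side. So $\mathsf x_0=0$ and $(h'\mathsf e)_0=0$. Lemma 4 then gives $\mathsf e=0$, which contradicts the normalization. This proves (7).

Insert (7) into Lemma 7 and use $H_t\preceq\eta I$. The term $n\|\mathbf r\|_H^2\le2n\eta L\,\mathbb E\mathcal D_{[T]}$ is cancelled by the divergence in Lemma 2. The boundary terms of $\|h\mathbf s\|^2$ total at most $C(h)G^2$, and are absorbed by enlarging $n_0$. This proves the first statement.

For the second statement, take $h^{(k)}=(1-z)^k\mathbf 1^\top$, and let $|\chi|$ be the total variation of $\chi$. Then
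$$\Sigma_{1:T}^2(h^{(k)})\le T|\chi|^2\,4^k\sin^{2k}(\Omega/2).$$
By Proposition 6(a), $\mathcal P_i(h^{(k)})\le(2k+2)^\tau4^{-k}$. Since $\Omega<\pi$, for each $\varepsilon$ some fixed $k$ makes the product of these two bounds at most $\varepsilon\sigma^2NT$.

For large $T$, the chosen $n$ and $\eta$ satisfy the conditions of the first statement for this filter, and $\eta n^8\to0$. Therefore
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T(i,u)}{R\sigma\sqrt{NT}}\le\frac{1+(1+\varepsilon)^2}2 .$$
The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎
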